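# Discontinuous Procedures That Miss the Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cahn [2004] shows that regret matching still leads to the set of correlated equilibria when the switching probabilities are proportional to a Lipschitz, sign-preserving function $f$ of the regrets. We ask how far this regularity can be relaxed. Suppose that $f$ is bounded, has a positive limit at infinity, and jumps upward at some positive regret. Then, however small the jump, there is an open set of $3\times3$ games in which two players who both use $f$ keep regrets bounded away from zero. This happens with positive probability, from a suitable first move, for every sufficiently large inertia. Hence a bounded, nondecreasing, sign-preserving $f$ that is continuous at zero works in every game if and only if it is continuous. In the same sense, the original Hart–Mas-Colell procedure fails when the regrets are rounded up to integers. A separate example shows that the procedure based on the $l_\infty$-potential fails for every level of inertia.

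## 1. Introduction

Let $G$ be a finite game. Player $i$ has a set of actions $S^i$ and a payoff function $u^i:S\to\mathbb R$, where $S:=\prod_i S^i$. For a profile $s\in S$ we write $s^{-i}$ for the actions of the players other than $i$. The set of probability distributions on $S$ is $\Delta S$, with the $l_1$-distance.

The game is played in periods $t=1,2,\dots$. The profile played in period $t$ is $s_t$, the history up to that period is $h_t:=(s_1,\dots,s_t)$, and its empirical distribution is $z_t\in\Delta S$.

### 1.1. Correlated Equilibria and Regrets

For $x\in\Delta S$ and $j\ne k$ in $S^i$, the *regret* of player $i$ from $j$ to $k$ is

$$D^i_x(j,k):=\sum_{s:\,s^i=j}x(s)\left[u^i(k,s^{-i})-u^i(s)\right].$$

The distribution $x$ is a *correlated equilibrium* (Aumann [1974]) when none of these numbers is positive. We abbreviate $D^i_{z_t}$ to $D^i_t$, and call $tD^i_t$ the *cumulative* regret. Thus $z_t$ approaches the set of correlated equilibria exactly when the positive parts of all regrets tend to zero.

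### 1.2. Switching Functions

In the procedure of Hart and Mas-Colell [2000] (henceforth **[HM1]**), a player leaves his current action $j$ for $k$ with probability proportional to the positive part of $D^i_t(j,k)$. If everyone does so, then $z_t$ approaches the correlated equilibria almost surely. Building on Hart and Mas-Colell [2001] (henceforth **[HM2]**), Cahn [2004, Theorem 4.1] (henceforth **[C]**) extends this result to a class of procedures derived from potentials. In particular, the switching probability may be proportional to $f(D^i_t(j,k))$, where $f$ is Lipschitz and *sign-preserving*, that is, zero on $(-\infty,0]$ and positive elsewhere. See also Hart [2005].

The Lipschitz requirement excludes some natural rules. A player might react only to regrets above a threshold, or he might round them. One may suspect that the exclusion is technical, since the regrets move by $O(1/t)$ per period and the players switch at independent random times.

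The earlier counterexamples known to us do not decide this. Example 3.3 of [C] defeats regret matching with an opponent who is designed for the purpose and does not follow the procedure. Fictitious play is discontinuous and is not Hannan-consistent [HM2, Section 4.1], but its familiar failure in self-play (Fudenberg and Kreps [1993]) relies on simultaneous switching. Zapechelnyuk [2008] and Saran and Serrano [2010] obtain negative results by shortening the players' memory. In our examples both players follow the same rule, remember the whole history, and may have arbitrarily large inertia.

Our main result (Section 3) is that one upward jump at a positive regret destroys convergence, provided that $f$ is bounded and has a positive limit at infinity. The failure has positive probability, from a suitable first move, on an open set of $3\times3$ games. A routine argument (Section 2.2) shows that continuity suffices for nondecreasing $f$. Continuity is therefore the exact condition among bounded, nondecreasing, sign-preserving functions that are continuous at zero. The same construction applies to a threshold rule and to rounding. In Section 4 we treat the $l_\infty$-potential, whose discontinuity is pointed out in [C, Section 4.5].

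## 2. Preliminaries

### 2.1. The Procedure

A *switching function* is a locally bounded function $f:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$. A number $\mu$, the *inertia*, is *admissible* for a game if $\mu>(|S^i|-1)\sup f$ for every $i$. Here the supremum is over the possible values of the regrets.

Under *$f$-matching*, the players choose independently given $h_t$. If $s^i_t=j$, then player $i$ plays $k\neq j$ in period $t+1$ with probability

$$\pi^i_t(j,k):=\frac1\mu f\left(D^i_t(j,k)\right),\tag{2.1}$$

and repeats $j$ with the remaining probability $\pi_t^i(j,j)$. This is strategy (4.2) of [C] with $\Lambda(x)(j,k)=f(x(j,k))$.

### 2.2. Continuous Switching Functions

The following proposition is the benchmark for our examples. Its proof uses the method of [HM1] and [C].

**Proposition 2.1.** *Let $\varepsilon\ge0$, and let $f$ be a continuous nondecreasing switching function that is positive on $(\varepsilon,\infty)$. If all players use $f$-matching with an admissible $\mu$, then almost surely $\limsup_t D^i_t(j,k)\le\varepsilon$ for all $i,j,k$.*

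**Proof:** Fix a player and omit his index. Put $P(x):=\sum_{j\ne k}\int_0^{x(j,k)}f$, and let $a_t:=tD_t-(t-1)D_{t-1}$ be the one-period regret vector. The function $P$ is convex, its gradient is $f$ applied coordinatewise, and $f(x)\cdot x\ge P(x)$. The gradient inequality at $D_t$ therefore gives

$$tP(D_t)-(t-1)P(D_{t-1})\le f(D_t)\cdot a_t=\mu\sum_k\pi_t(s^i_t,k)\left[u(k,s_t^{-i})-u(s_t)\right].\tag{2.2}$$

Fix $n$. By uniform continuity, the transition matrices of all players change by $o(1)$ between periods $t$ and $t+n$, uniformly in the history, as $t\to\infty$. So, up to $o(1)$, we may compute conditional expectations given $h_t$ as if the players followed independent Markov chains $\hat s$ with the matrices of period $t$. The right-hand side of (2.2) in period $t+l$, for $l\le n$, then has expectation

$$\mu\sum_k\left(\pi_t^{\,l+1}-\pi_t^{\,l}\right)(s^i_t,k)\;\mathrm E\,u(k,\hat s^{-i}_{t+l}).$$

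This is $O(l^{-1/2})$, as in [HM1, Step M7]. Indeed, $\pi_t=(1-\delta)I+\delta\pi'$ for a stochastic matrix $\pi'$ and a fixed $\delta\in(0,1)$, and the binomial distributions with parameters $(l,\delta)$ and $(l+1,\delta)$ are at distance $O(l^{-1/2})$.

Sum (2.2) over consecutive blocks of length $n$. The strong law for bounded martingale differences yields $\limsup_tP(D_t)=O(n^{-1/2})$ a.s. Since $n$ is arbitrary, $P(D_t)\to0$, which gives the result. ■

## 3. Switching Functions with a Jump

### 3.1. Introduction

The proof above uses the fact that a few recent periods hardly affect a player's behavior. Suppose now that $f$ jumps upward at $r>0$, and consider the regret from an action $A$ to a better action $B$. When this regret is above $r$, the player leaves $A$ sooner, so the regret accumulates more slowly. For suitable payoffs it is pushed toward $r$ from both sides. The side of the jump on which it lies is then decided by the opponent's recent moves, however long the game has lasted.

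Such a player reacts to his opponent much like the opponent in [C, Example 3.3]. We construct a game in which each of the two players takes this role for the other.

### 3.2. Main Results of This Section

**Theorem 3.1.** *Let $f$ be a bounded switching function with a positive limit at $+\infty$. Suppose that at some $r>0$ the one-sided limits exist and satisfy $f(r-)<f(r+)$. Then there are $c,M_0,\mu_0>0$ and a profile $s^*$ with the following property.*

*For every $M\ge M_0$ there is a nonempty open set of two-player $3\times3$ games, with payoffs in $[-M,M]$, in each of which $f$-matching with any $\mu\geq\mu_0$ and $s_1=s^*$ satisfies*

$$\Pr\left(\liminf_{t\to\infty}\ \max_{j\neq k}D^i_t(j,k)\ge cM\ \text{ for } i=1,2\right)>0 .$$

The conclusion then also holds for every distribution of the first move that has full support.

A bounded nondecreasing function has a limit at infinity, and its only discontinuities are upward jumps. Together with Proposition 2.1 this gives a characterization.

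**Corollary 3.2.** *Let $f$ be bounded, nondecreasing, sign-preserving, and continuous at $0$. If $f$ is continuous, then $f$-matching leads almost surely to the set of correlated equilibria in every finite game, for every admissible $\mu$ and every first move. If $f$ is not continuous, then this fails on an open set of $3\times3$ games, for some first move and all large $\mu$.*

Next, apply Theorem 3.1 to the indicator function of $(1,\infty)$, and divide the payoffs by $M=1/\varepsilon$.

**Corollary 3.3.** *Consider the rule that switches with probability $\delta$ to each action toward which the regret exceeds $\varepsilon$. There are absolute constants $c,\varepsilon_0,\delta_0>0$ such that for every $\varepsilon\in(0,\varepsilon_0]$ the following holds on a nonempty open set of $3\times3$ games with payoffs in $[-1,1]$. For a suitable first move and every $\delta\in(0,\delta_0]$, with positive probability the largest regret of each player has lower limit at least $c$.*

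If the step is replaced by a continuous ramp starting at $\varepsilon$, however steep, then Proposition 2.1 bounds the limiting regrets by $\varepsilon$.

Our second theorem concerns an unbounded switching function, which differs from that of [HM1] by less than one unit of payoff.

**Theorem 3.4.** *Let $f(x)=\lceil x\rceil$ for $x>0$, and $f(x)=0$ otherwise. For every $K$ there are a first move and a nonempty open set of $3\times3$ games in which, for all large $\mu$, with positive probability both players have a regret greater than $K$ from some period on.*

### 3.3. The Model

Each player has the actions $A,B,C$. For $v\ge0$ and $w\in\mathbb R^{\{A,B,C\}}$, let $\Gamma(v,w)$ be the symmetric game in which the row player's payoffs are

$$\begin{array}{c|ccc}&A&B&C\\\hline A&0&0&0\\B&0&0&v\\C&w(A)&w(B)&w(C)\end{array}$$

We call $(A,C),(B,C),(C,A),(C,B)$ the *main pairs*, and the regrets for these pairs the *main regrets*. We first describe the behavior that we want to sustain, and choose $w$ only at the end.

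Fix $\alpha,\beta,r>0$ and $0\le p_-<p_+$. Let $Q_+$ and $Q_-$ be the Markov generators on $\{A,B,C\}$ with rates

$$Q_\pm(A,C)=Q_\pm(B,C)=\alpha,\qquad Q_\pm(C,A)=Q_\pm(C,B)=\beta,$$
$$Q_\pm(A,B)=p_\pm,\qquad Q_\pm(B,A)=0 .$$

Put

$$\lambda:=\alpha+2\beta,\qquad\gamma:=\frac\alpha\lambda,\qquad V:=\frac{r\left(\alpha+\tfrac12(p_-+p_+)\right)}{\beta\gamma^2}.$$

Note that $V\ge r\lambda^2/(\alpha\beta)\ge8r$. Define $b:S\to\mathbb R^2$ by

$$b^1(s):=V\,1_{\{s=(A,C)\}}-r,\qquad b^2(s):=V\,1_{\{s=(C,A)\}}-r .$$

In $\Gamma(V,w)$, the number $b^i(s_t)$ is the increment of $tD^i_t(A,B)-rt$.

A *test function* is a bounded function $g(y,s)$ on $\mathbb R^2\times S$ with a bounded continuous gradient in $y$. Define

$$\mathcal Lg:=b(s)\cdot\nabla_yg+\left(Q^1_{\operatorname{sgn}y^1}+Q^2_{\operatorname{sgn}y^2}\right)g,$$

where $Q^i_\pm$ acts on the coordinate $s^i$, and $\operatorname{sgn}0:=-$. This is the generator of a piecewise deterministic process in the sense of Davis [1984]. A probability measure $\rho$ on $\mathbb R^2\times S$ is a *stationary law* if $\int\mathcal Lg\,d\rho=0$ for all test functions $g$.

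Let $\mathcal H$ be the space of functions of $s$ that depend only on $s^1$ and on whether $s^2=C$. On $\mathcal H$ the operators $Q^2_+$ and $Q^2_-$ coincide. Hence $\mathcal G_\pm:=Q^1_\pm+Q^2_+$ acts on $\mathcal H$ as the generator of an irreducible six-state chain with independent components. The invariant distribution of $Q_\pm$ gives $C$ the mass $\gamma$, and $A$ the mass $\beta\gamma/(\alpha+p_\pm)$. So the stationary mean of $b^1$ under $\mathcal G_\pm$ is

$$\bar b_\pm=\frac{V\beta\gamma^2}{\alpha+p_\pm}-r,\qquad\text{and}\qquad\bar b_+<0<\bar b_- .$$

By irreducibility we can choose $h_\pm\in\mathcal H$ with

$$\mathcal G_\pm h_\pm=\bar b_\pm-b^1.\tag{3.1}$$

Finally, fix a constant $F\geq1+\max\{\alpha,\beta,p_+\}$. For small $\eta\in(0,1)$, an *$\eta$-process* consists of a number $\mu\ge1/\eta$, a function $\tilde b:S\to\mathbb R^2$ with $|\tilde b^i-b^i|\le\eta$, and a random sequence $(s_t)$ satisfying the following two conditions, in which

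$$y_t:=\frac1\mu\sum_{\tau\le t}\tilde b(s_\tau).$$

(P1) Given $h_t$, the players move independently. Player $i$ goes from $j=s^i_t$ to $k\ne j$ with probability $q^i_t(j,k)/\mu$, where $0\le q^i_t(j,k)\le F$.

(P2) $\left|q^i_t(j,k)-Q_{\operatorname{sgn}y^i_t}(j,k)\right|\le\eta$, except possibly when $(j,k)=(A,B)$ and $y^i_t=0$.

The constants implicit in $O(\cdot)$ in Steps S2 and S3 depend only on $\alpha,\beta,r,p_\pm,F$, and on any indicated subscript. In particular, they do not depend on $\mu$ or $\eta$.

### 3.4. Steps of the Proof

Steps S1–S3 show that all $\eta$-processes have nearly the same empirical distribution $z$. They use standard tools, namely corrected Lyapunov functions and limits of occupation measures (see Kushner [1984]). Step S4 shows that $z$ is an invertible matrix, which lets us prescribe regrets by choosing $w$. Steps S5 and S6 return to $f$-matching.

- *Step S1: There is at most one stationary law. If it exists, then it is symmetric between the players and gives every profile positive mass.*

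**Proof:** Take $\Theta>2(\lambda+p_+)$, and define two Markov kernels on $\mathbb R^2\times S$:

$$\mathcal J:=I+\frac1\Theta\left(Q^1_{\operatorname{sgn}y^1}+Q^2_{\operatorname{sgn}y^2}\right),\qquad\mathcal R\psi(y,s):=\int_0^\infty\Theta e^{-\Theta\tau}\psi(y+\tau b(s),s)\,d\tau .$$

If $\psi$ is a test function, then so is $g=\mathcal R\psi$, and integration by parts gives $b\cdot\nabla g=\Theta(g-\psi)$. Hence $\mathcal Lg=\Theta(\mathcal J\mathcal R\psi-\psi)$. Every stationary law is therefore invariant for the chain $\mathcal{JR}$, which first changes $s$ according to $\mathcal J$ and then moves $y$ with velocity $b(s)$ for an exponential time.

From any profile to any other there is a path of unilateral switches along main pairs that passes through $(A,C)$, $(C,A)$ and $(C,C)$. The chain follows this path with a positive probability that does not depend on the values of $y$. The velocities at these three profiles span $\mathbb R^2$, and

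$$b(A,C)+b(C,A)+(V/r-2)\,b(C,C)=0 .$$

So the linear map from the positive holding times to the total displacement is onto $\mathbb R^2$. Thus every set $E\times\{s\}$, with $E$ of positive Lebesgue measure, is reached with positive probability from every state. Every nonzero finite invariant measure gives all such sets positive mass.

If there were two distinct invariant probabilities, then the positive and negative parts of their difference would be nonzero, invariant, and mutually singular. This contradicts the preceding paragraph. Symmetry follows from uniqueness. □

- *Step S2: For small $\eta$, every $\eta$-process satisfies, almost surely, $y_t/t\to0$ and*

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\min\{|y^i_t|,n\}=O(1)\quad\text{uniformly in } n=1,2,\dots .\tag{3.2}$$

**Proof:** By symmetry take $i=1$. Let $h(y^1,s)$ equal $h_+(s)$ for $y^1\ge1$ and $h_-(s)$ for $y^1\le-1$, with linear interpolation in between. Put $U_t:=y^1_t+h(y^1_t,s_t)$ and $\Delta_t:=U_{t+1}-U_t$.

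The increment $\Delta_t$ is always $O(1)$. It is $O(1/\mu)$ unless someone switches, and a switch has probability $O(1/\mu)$. Hence $\mu\,\mathrm E[\Delta_t\mid h_t]$ and $\mu\,\mathrm E[\Delta_t^2\mid h_t]$ are $O(1)$. When $\pm y^1_t\ge2$, (P2) and (3.1) give

$$\mu\,\mathrm E[\Delta_t\mid h_t]=b^1(s_t)+\mathcal G_\pm h_\pm(s_t)+O(\eta)=\bar b_\pm+O(\eta).$$

(A switch of player 2 from $A$ to $B$ does not change $h_\pm$, so the exception in (P2) is harmless.) Let $d:=\frac12\min\{|\bar b_+|,\bar b_-\}$. For small $\eta$ we conclude that $\operatorname{sgn}(U_t)\,\mu\,\mathrm E[\Delta_t\mid h_t]\le-d$ whenever $|U_t|\ge2+\sup|h|$.

Let $\Phi_n(x):=x^2/(2n)$ for $|x|\le n$, and $\Phi_n(x):=|x|-n/2$ otherwise. Its derivative is $(1/n)$-Lipschitz and has absolute value $\min\{|x|,n\}/n$. Therefore

$$\mu\,\mathrm E\left[\Phi_n(U_{t+1})-\Phi_n(U_t)\mid h_t\right]\le\frac{-d\min\{|U_t|,n\}+O(1)}n .$$

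The increments of $\Phi_n(U_t)$ are bounded, so the martingale strong law gives, almost surely,

$$\limsup_{T\to\infty}\frac1T\left[n\mu\,\Phi_n(U_T)+d\sum_{t<T}\min\{|U_t|,n\}\right]=O(1).$$

Both terms are nonnegative. The second gives (3.2). The first gives $\limsup_T|y^1_T|/T=O(1/(n\mu))$ for every $n$. □

- *Step S3: A stationary law $\rho$ exists. Let $z$ be its marginal on $S$. For every $\zeta>0$ and all sufficiently small $\eta$, every $\eta$-process satisfies $\limsup_t\|z_t-z\|\le\zeta$ a.s.*

**Proof:** Let $\eta\le r/2$. While the profile is constant, $y^i_t$ moves monotonically, in steps of size at least $r/(2\mu)$. So each run of a constant profile contains at most $1+4\varepsilon\mu/r$ periods with $|y^i_t|\le\varepsilon$. The profile changes with probability at most $4F/\mu$ per period. Hence almost surely, for all large $T$, there are at most $5FT/\mu$ runs up to period $T$, and

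$$\frac1T\left|\{t\le T:|y^i_t|\le\varepsilon\}\right|\le5F\left(\eta+\frac{4\varepsilon}r\right)\quad\text{for all }\varepsilon\ge0.\tag{3.3}$$

Let $g_1,g_2,\dots$ be smooth compactly supported functions that are dense, in the $C^1$-norm, among the compactly supported test functions. When $y^1_ty^2_t\ne0$, Taylor's formula and (P1)–(P2) give

$$\mu\,\mathrm E\left[g_l(y_{t+1},s_{t+1})-g_l(y_t,s_t)\mid h_t\right]=\mathcal Lg_l(y_t,s_t)+O_l(\eta).$$

In the remaining periods the error is $O_l(1)$, and by (3.3) these periods have frequency $O(\eta)$. Since $g_l$ is bounded, the martingale strong law yields

$$\limsup_{T\to\infty}\left|\frac1T\sum_{t\le T}\mathcal Lg_l(y_t,s_t)\right|=O_l(\eta)\quad\text{a.s., for all }l.\tag{3.4}$$

Now let $\eta_n\to0$. For each $n$ take an $\eta_n$-process and a sample path satisfying (3.2)–(3.4). Let $\rho_n$ be the empirical distribution of $(y_t,s_t)$ over $t\le T_n$. Choose $T_n$ so large that (3.3) holds, that $\int\min\{|y^i|,n\}\,d\rho_n=O(1)$, and that $\int\mathcal Lg_l\,d\rho_n=O_l(\eta_n)$ for $l\le n$.

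The sequence $\rho_n$ is tight. By (3.3), any weak limit point $\rho$ gives no mass to the axes $\{y^i=0\}$. Each $\mathcal Lg_l$ is bounded and is continuous off the axes, so $\int\mathcal Lg_l\,d\rho=0$. By density, and then by multiplication with cutoff functions, this extends to all test functions. So $\rho$ is a stationary law, and by Step S1 the whole sequence converges to it.

If the last assertion of the step failed for some $\zeta$, then we could choose the processes, the paths and the times so that $\|z_{T_n}-z\|>\zeta$ for all $n$. This contradicts $\rho_n\to\rho$. □

Write $\mathrm E_\rho$ for integration with respect to $\rho$, and put

$$I^i_j:=1_{\{s^i=j\}},\qquad\xi^i:=I^i_C-\gamma,\qquad\kappa:=\mathrm E_\rho\left[I^1_A\,\xi^2\right].$$

- *Step S4: $0<-\kappa\le(p_+-p_-)\gamma/\lambda$, $\;z(C,C)=\gamma^2$, and the $3\times3$ matrix $z$ is invertible.*

**Proof:** Direct calculation gives

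$$Q^i_\pm\xi^i=-\lambda\xi^i,\qquad Q^1_\pm I^1_A=-(\alpha+p_\pm)I^1_A+\beta I^1_C .$$

The test functions $\xi^i$ and $\xi^1\xi^2$ therefore give

$$\mathrm E_\rho\,\xi^i=0,\qquad\mathrm E_\rho\left[\xi^1\xi^2\right]=0 .\tag{3.5}$$

In particular $z(C,C)=\gamma^2$. The test function $I^1_A\xi^2$ now gives

$$(\lambda+\alpha+p_-)\,\kappa=-(p_+-p_-)\,\omega,\qquad\text{where }\ \omega:=\mathrm E_\rho\left[I^1_A\,\xi^2\,1_{\{y^1>0\}}\right].\tag{3.6}$$

Clearly $\omega\le\gamma$. We show that $\omega>0$, starting with two observations.

First, a primitive of a continuous compactly supported function $\psi(y^1)$ is a test function. So $\mathrm E_\rho[\psi(y^1)b^1]=0$ for every such $\psi$, and hence

$$\mathrm E_\rho\left[b^1\,1_{\{y^1>0\}}\right]=\mathrm E_\rho\,b^1=0 .\tag{3.7}$$

Second, $\rho(y^1>0)>0$. Otherwise the test function $h_-$ would give $0=\mathrm E_\rho\,\mathcal G_-h_-=\bar b_-$, by (3.1) and (3.7).

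Let $\varphi(j):=\int_0^\infty e^{-\lambda\tau}e^{\tau Q_+}(j,A)\,d\tau$ be the discounted time spent at $A$ by the chain $Q_+$ started at $j$. Then $(\lambda-Q_+)\varphi$ is the indicator of $A$. Also $0<\varphi(j)<\varphi(A)$ for $j\ne A$, because the chain must first reach $A$. Thus $\varphi(s^1)\xi^2$ has a strict maximum over $S$ at $(A,C)$. For small $\varepsilon>0$, so does

$$H:=\varphi(s^1)\,\xi^2-\varepsilon h_+\in\mathcal H,$$

and by (3.1),

$$\mathcal G_+H=-I^1_A\,\xi^2-\varepsilon\left(\bar b_+-b^1\right).$$

Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with bounded derivative, and zero on $(-\infty,0]$. For the test function $g:=\chi(y^1)\left[H(s)-H(A,C)\right]$ we have

$$\mathcal Lg=\chi'(y^1)\,b^1(s)\left[H(s)-H(A,C)\right]+\chi(y^1)\,\mathcal G_+H .$$

The first term is nonnegative. It vanishes at $s=(A,C)$, and at every other profile both $b^1(s)$ and the bracket are negative. Hence $\mathrm E_\rho[\chi(y^1)\,\mathcal G_+H]\le0$. Let $\chi$ tend to the indicator of $(0,\infty)$ and use (3.7). This gives

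$$\omega\ge\varepsilon\,|\bar b_+|\,\rho(y^1>0)>0 .$$

The bounds on $\kappa$ follow from (3.6).

Finally, $z$ is the matrix of the bilinear form $(\psi,\psi')\mapsto\mathrm E_\rho[\psi(s^1)\psi'(s^2)]$. For each player take the basis $1,\ I^i_A-\mathrm E_\rho I^i_A,\ \xi^i$. By (3.5) and symmetry, the matrix of the form in these bases is

$$\begin{pmatrix}1&0&0\\0&*&\kappa\\0&\kappa&0\end{pmatrix}.$$

Whatever the unknown entry is, the determinant equals $-\kappa^2\ne0$. □

A *rearrangement* of a history is a history with the same number of occurrences of every profile and the same last profile.

- *Step S5: Suppose that $w(C)\notin[0,v]$, and that the main regrets of $\Gamma(v,w)$ at $z$ are positive. Then there are $\theta,\zeta>0$ and a profile $s^*$ with the following property. Every sufficiently long history with $\|z_T-z\|\le2\zeta$ has a rearrangement that starts at $s^*$, and in which every switch is along a main pair whose regret in $\Gamma(v,w)$ is at that moment at least $\theta$.*

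**Proof:** We first construct an opening. Exponents denote repetition, $n$ is large, and $\{j,j'\}=\{A,B\}$.

If $w(C)<0$, then $D_z^1(A,C)>0$ lets us choose $j$ with $w(j)>0$. Use

$$(C,C)^n,\ (j,j)^n,\ (C,C),\ (j',j),\ (C,C),\ (j,j'),\ (C,C).$$

If $w(C)>v$, then $D_z^1(C,A)>0$ lets us choose $j$ with $w(j)<0$. Use

$$(C,j)^n,\ (j,C)^n,\ (C,j'),\ (j',C),\ (C,C).$$

In both cases the first two blocks make the cumulative regrets for $(C,A)$, $(C,B)$ and $(j,C)$ positive and of order $n$, each before it is needed. The later periods change them by a bounded amount. Each player uses $j'$ once, against an action to which $C$ is a strictly better reply than $j'$. So every switch is along a main pair with positive regret, and at the end all main regrets are positive.

Now repeat every period of the opening $R$ times. This multiplies the final cumulative regrets by $R$ and leaves the regrets at the switches unchanged.

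By Step S1 and the hypothesis, there are $\zeta,c_0>0$ such that all coordinates and all main regrets are at least $c_0$ at every distribution within $3\zeta$ of $z$. Fix an integer $L\ge10/c_0$. Remove the profiles of the opening from the given history. Let $\nu(s)$ be the remaining counts, and $T'$ their sum. For fixed $R$ and large $T$, the vector $\nu/T'$ is a distribution within $3\zeta$ of $z$.

Divide these profiles into $m:=\lfloor T'/L\rfloor$ rounds, where round $l$ contains

$$\lfloor l\nu(s)/m\rfloor-\lfloor(l-1)\nu(s)/m\rfloor\ \ge\ 9$$

copies of each $s$. Within a round, arrange the profiles other than $(C,C)$ in eight constant blocks, each preceded by a copy of $(C,C)$. The spare copies of $(C,C)$ may go at either end. All switches are then along main pairs, and the last round can be made to end in any prescribed profile.

After $t'$ periods of the rounds, their counts equal $t'\nu/T'+O(L)$. So every cumulative main regret is at least $c_1R+c_0t'-O(L)$, where $c_1>0$ and the implicit constant do not depend on $R$ or $T$. Fix $R$ so large that this is at least $c_1R/2+c_0t'$. Dividing by the elapsed time gives a positive lower bound independent of $T$ and $t'$. Let $\theta$ be the minimum of this bound and the regrets at the switches of the opening. □

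Step S5 remains true if $\zeta$ is decreased. In the next step $f$ is a switching function with $f(r\pm)=p_\pm$, and we take $F\ge f(r)$.

- *Step S6: Given $\zeta>0$, let $\eta$ be small enough for Steps S2 and S3. Let $G$ be a game whose payoffs differ from those of some $\Gamma(V,w)$ by less than $\eta/2$, and let $\mu\ge1/\eta$ be admissible. Suppose that in $G$:*

  *(i) $\left|f(D^i_x(j,k))-Q_\pm(j,k)\right|\le\eta$ for both players, whenever $\|x-z\|\le2\zeta$ and $(j,k)\ne(A,B)$;*

  *(ii) every sufficiently long history with $\|z_T-z\|\le2\zeta$ has a rearrangement of positive probability under $f$-matching started at $s^*$.*

  *Then under $f$-matching started at $s^*$, with positive probability $\|z_t-z\|\le2\zeta$ for all large $t$.*

**Proof:** Put

$$\tilde b^i(s):=1_{\{s^i=A\}}\left[u^i(B,s^{-i})-u^i(A,s^{-i})\right]-r .$$

Then $|\tilde b^i-b^i|\le\eta$, and $D^i_t(A,B)=r+\mu y^i_t/t$. Choose $\sigma>0$ such that $|f(x)-p_\pm|\le\eta$ when $0<\pm(x-r)\le\sigma$. Call period $t$ *good* if $\|z_t-z\|\le2\zeta$ and $|D^i_t(A,B)-r|\le\sigma$ for both players.

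Consider the modified process that uses (2.1) after good periods, and uses the probabilities $Q_{\operatorname{sgn}y^i_t}(j,k)/\mu$ after the others. By (i) it is an $\eta$-process. By Steps S2 and S3, almost surely all its late periods are good. Hence there is an arbitrarily long history $h_T$ given which, with positive probability, all periods $t\ge T$ are good.

The two processes have the same transition probabilities after good periods. So the same event has positive probability when $f$-matching is continued from $h_T$. This continuation depends on $h_T$ only through its counts and its last profile. By (ii), $f$-matching reaches these counts and this last profile with positive probability. □

### 3.5. Proof of Theorem 3.1

Take $p_\pm:=f(r\pm)$ and $\alpha=\beta:=\lim_{x\to\infty}f(x)$.

In $\Gamma(0,w)$ the main regrets at $z$ are $(zw)(A)$, $(zw)(B)$, and $-(zw)(C)$ twice. By Step S4, the set of $w$ that make them all positive is a nonempty open cone. Choose $w_0$ in this cone with $w_0(C)\ne0$ and $\max_k|w_0(k)|=1/2$. Apply Step S5 to $\Gamma(0,w_0)$ to obtain $\theta,\zeta,s^*$.

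Decrease $\zeta$ and choose $c>0$ so that, at every $x$ with $\|x-z\|\le2\zeta$, the main regrets of $\Gamma(0,w_0)$ are at least $2c$, and $x(B,C),x(C,B)\ge z(B,C)/2$. Take $\eta$ as in Step S6, with $\eta<Vz(B,C)/2$. Let $\mu_0>\max\{1/\eta,\,2\sup f\}$. None of these choices involves $M$.

Let $G$ be any game whose payoffs differ from those of $\Gamma(V,Mw_0)$ by less than $\eta/2$. These games form an open set, and for large $M$ their payoffs lie in $[-M,M]$. Every regret in $G$ differs by at most $V+1$ from $M$ times the corresponding regret in $\Gamma(0,w_0)$.

At every $x$ within $2\zeta$ of $z$, the main regrets in $G$ are therefore at least $2cM-V-1$, while

$$D^i_x(B,A)\le-Vz(B,C)/2+\eta<0 .$$

So condition (i) holds for large $M$.

In the rearrangements of Step S5, every switch has regret at least $\theta M-V-1$ in $G$. For large $M$ the function $f$ is positive at all such values. Repeating an action always has positive probability, so (ii) holds too.

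By Step S6, with positive probability the main regrets of both players are eventually at least $2cM-V-1$. This exceeds $cM$ for large $M$. ■

### 3.6. Proof of Theorem 3.4

Take $r=1$, $p_-=1$, $p_+=2$, $\alpha=1$, and an integer $\beta\ge\max\{23,K+1\}$. Then $\gamma=1/\lambda=1/(1+2\beta)$. The definition of $V$ and Step S4 give

$$V\gamma^2=\frac5{2\beta}<\frac14,\qquad V\le22.5\,\beta<\beta^2,\qquad|\kappa|\le\gamma^2\le\frac1{4\beta^2}.$$

In $\Gamma(V,w)$ the regrets of either player at $z$ are

$$\begin{aligned}D_z(A,C)&=(zw)(A),&D_z(B,C)&=(zw)(B)-Vz(B,C),\\D_z(C,A)&=-(zw)(C),&D_z(C,B)&=D_z(C,A)+V\gamma^2,\end{aligned}$$

and $D_z(B,A)=-Vz(B,C)<0$. Since $z$ is invertible, we can choose $w$ so that

$$D_z(A,C)=D_z(B,C)=\tfrac12,\qquad D_z(C,A)=\beta-\tfrac12 .$$

Add $\tau\left(1_{\{k=C\}}-\gamma\right)$ to each $w(k)$, where $|\tau|\le\beta^2$. By (3.5) this leaves the regrets from $C$ unchanged. It changes $D_z(A,C)$ and $D_z(B,C)$ by $\tau\kappa$ and $-\tau\kappa$, hence by at most $1/4$. As $\tau$ varies, $w(C)$ sweeps an interval of length $2\beta^2(1-\gamma)>V$. So we may also assume that $w(C)\notin[0,V]$.

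The regrets for $(A,C)$ and $(B,C)$ now lie in $(0,1)$, where $f=\alpha$. Those for $(C,A)$ and $(C,B)$ lie in $(\beta-1,\beta)$, where $f=\beta$. The regret for $(B,A)$ lies in $(-\infty,0)$, where $f=0$.

Apply Step S5 to $\Gamma(V,w)$. Choose $\zeta$, and then $\eta<\theta$ as in Step S6, so small that these five regrets stay in their open intervals for all $\|x-z\|\le2\zeta$ and all games within $\eta/2$ of $\Gamma(V,w)$. Then (i) holds. Condition (ii) holds because each switch in the rearrangement has regret at least $\theta-\eta>0$.

By Step S6, for every admissible $\mu\ge1/\eta$, with positive probability $D^i_t(C,A)>\beta-1\ge K$ for both players and all large $t$. ■

**Remarks:**

(1) The construction needs $r>0$. We make no claim about a function whose only jump is at the origin.

(2) The vector $w$ is obtained from the stationary law $\rho$, so the games are not given in closed form. We also have no estimate of the probability of failure.

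- Does every unbounded nondecreasing $f$ with a jump at a positive point fail as well? Our proof needs $f$ to be nearly constant around the main regrets.

- How large must the payoffs in Theorem 3.4 be, as a function of $K$?

## 4. The $l_\infty$-Potential

### 4.1. Introduction

Not every potential is a sum over the pairs $(j,k)$. Consider $P(x):=\max_{j\ne k}[x(j,k)]_+$. If $\Lambda$ in strategy (4.2) of [C] is a subgradient of $P$, then the procedure has the following property:

(∗) A player switches from $j$ to $k$ only when $D^i_t(j,k)$ is maximal among all his regrets.

We show that (∗) alone prevents convergence in a suitable game, whatever the switching probabilities and the treatment of ties. The cycle of six profiles below is the one used by Shapley [1964] for fictitious play.

### 4.2. Counterexample

**Example 4.1.** *Both players have the action set $\mathbb Z_3$. Let $U(0)=2$, $U(1)=1$ and $U(-1)=0$, and put*

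$$u^1(s):=U(s^1-s^2),\qquad u^2(s):=U(s^2-s^1-1).$$

*Let $Z$ be the set of the six profiles with $s^2-s^1\in\{0,1\}$.*

**Claim:** *Consider any game whose payoffs differ from these by less than $1/8$. If both players obey (∗) and $s_1\in Z$, then in every period some player has a regret of at least $1/12$.*

**Proof:** At a profile in $Z$, the argument of $U$ is $0$ for one player, whom we call *content*. It is $-1$ for the other, whom we call *behind*. In the unperturbed game, the one-period regrets from a player's current action $j$ are

$$\begin{array}{c|cc}&\text{to }j+1&\text{to }j-1\\\hline\text{content}&-1&-2\\\text{behind}&2&1\end{array}$$

The perturbation changes each entry by less than $1/4$.

We show by induction that the only possible switch is that of the player who is behind, from $j$ to $j+1$. This switch exchanges the two roles and keeps the play in $Z$.

Suppose that all switches so far have been of this kind. In every period in which a player used $j$, his cumulative regret toward $j+1$ changed by more than his cumulative regret toward $j-1$. By (∗), nobody can switch from $j$ to $j-1$.

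Now consider the content player, and let $j$ be his action. He has been content throughout his current run of $j$'s, because a player who is behind remains so until he moves. If this run began in period 1, then his regret for $(j,j+1)$ is negative, while his regrets from the other actions are zero. Otherwise, just before the run his cumulative regret for $(j-1,j)$ was maximal. It has not changed since then, while that for $(j,j+1)$ has strictly decreased. In both cases the regret for $(j,j+1)$ is not maximal, so he cannot switch. This completes the induction.

In every period, therefore, one player is content and the other is behind. The sum of the six cumulative regrets $tD^i_t(j,j+1)$, over $i=1,2$ and $j\in\mathbb Z_3$, grows by more than $2-1-\frac12=\frac12$ per period. Hence one of the six regrets is at least $1/12$. ■
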